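# Anchored MMR: Dimension-Free Off-Policy Evaluation via Coverage of $\log|\mathcal F|$ Functions at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Q-MMR estimator of Li and Jiang (2026) has a leading error term that does not depend on the size of the value class $\mathcal F$, provided the data cover the whole linear span of $\mathcal F$. Earlier methods need coverage only for pairs of functions, but pay a factor $\sqrt{\log|\mathcal F|}$. We determine how much of the span must be covered. Let $C_k$ be the size of the weights needed to balance any $k$ candidates at once. Without Bellman completeness, and after a burn-in polynomial in $\log|\mathcal F|$, the horizon and regularity constants, we attain error
$$O\Big(V_{\max}\ \inf_k\, C_k\sqrt{\tfrac{\log(1/\delta)+k^{-1}\log|\mathcal F|}{n}}\Big).$$
A matching lower bound holds for every profile of coverage constants, even under completeness. Covering **about $\log|\mathcal F|$ functions at a time is therefore sufficient for dimension-free evaluation, and necessary in the worst case**. The guarantee applies to problems where span coverage is infinite and Q-MMR is inconsistent.

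## 1 Introduction

In off-policy evaluation (OPE), we estimate the return of a policy $\pi$ from trajectories of another policy, helped by a class $\mathcal F$ that contains $Q^\pi$. Error bounds usually multiply a coverage parameter by $\sqrt{\log|\mathcal F|/n}$. Li and Jiang (2026) recently removed $\log|\mathcal F|$ from the leading term with Q-MMR, which reweights the data to match the moments of all functions in $\mathcal F$.

Their result also changes the coverage parameter. Under Bellman completeness, Fitted-Q Evaluation (FQE) needs the data to cover each difference $f-f'$, while Q-MMR needs them to cover every linear combination. Li and Jiang regard this change as minor. It leaves two gaps:

- **The span can be uncovered when every small part of it is covered.** Its dimension can be as large as $|\mathcal F|$, and a single linear relation that holds on the data but fails under $\pi$ makes its coverage infinite. Q-MMR can then be inconsistent, however it is regularized.
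- **FQE does not benefit from additional coverage.** Its error can be of order $\sqrt{\log|\mathcal F|/n}$ even with on-policy data.

So is span coverage the price of a dimension-free bound? We show that the price is much lower, and find it up to constants. Covering any $k$ candidates simultaneously divides the $\log|\mathcal F|$ term by $k$ (Theorem 4), and no estimator does better in the worst case (Theorem 7).

Our estimator uses different weights for each pair of candidates and keeps them close to a common *anchor*. The union bound over $\mathcal F$ then charges only for the distances to the anchor. A dimension-free form of Helly's theorem shows that these distances can be made $O(C_k/\sqrt k)$. Table 1 compares the guarantees.

**Table 1.** Leading terms at constant confidence, as multiples of $V_{\max}\times\text{coverage}/\sqrt n$. The LSTD-Tournament result is for discounted problems.

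| Method | Class assumption | What is covered | Factor |
|---|---|---|---|
| FQE | completeness | pairs | $\sqrt{\log\lvert\mathcal F\rvert}$ |
| LSTD-Tournament (Liu et al., 2025) | realizability | pairs | $\sqrt{\log\lvert\mathcal F\rvert}$ |
| Q-MMR (Li and Jiang, 2026) | realizability | the whole span | $1$ |
| **Theorem 4** | realizability | any $k$ candidates | $\sqrt{1+\log\lvert\mathcal F\rvert/k}$ |
| **Theorem 7 (lower bound)** | completeness | any $k$ candidates | $\sqrt{1+\log\lvert\mathcal F\rvert/k}$ |

## 2 Preliminaries

**Finite-horizon MDPs.** States and actions are finite, and states are layered by time. A trajectory is $s_1,a_1,r_1,\dots,s_H,a_H,r_H$ with $r_h\in[0,R_{\max}]$. We write $V=V_{\max}=HR_{\max}$. The target policy has return $J(\pi)$, occupancies $d_h^\pi$ and Q-function $Q=Q^\pi$. Let $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$, let $(P^\pi f)(s,a)=\mathbb E[f(s',\pi)\mid s,a]$, and let $\mathcal T^\pi f=\mathbb E[r\mid\cdot\,]+P^\pi f$.

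**Off-policy evaluation.** The data are i.i.d. trajectories of an unknown behavior policy, with expectation $\mathbb E_D$ and marginals $d_h^D$. The class $\mathcal F$ consists of $M\ge2$ *candidates* $f=(f_1,\dots,f_H)$ with values in $[0,V]$ and $f_{H+1}=0$. Let $\mathcal F_h$ be the set of their level-$h$ components. A *difference* is an element of $\mathcal F_h-\mathcal F_h$.

**Assumption 1 (Realizability).** $Q\in\mathcal F$.

We assume this throughout. *Bellman completeness*, meaning $\mathcal T^\pi\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h$, is assumed only where stated. The TD error and Bellman error of $f$ are
$$\xi_h^f=r_h+f_{h+1}(s_{h+1},\pi)-f_h(s_h,a_h),\qquad e_h^f=\mathcal T^\pi f_{h+1}-f_h .$$

**Sparse spans.** Let $\mathcal G_h(k)$ be the set of linear combinations of at most $k$ differences at level $h$. With $0/0=0$, define
$$c_h(k)=\sup_{g\in\mathcal G_h(k)}\frac{|\mathbb E_{d_h^\pi}[g]|}{\|g\|_{2,d_h^D}} .$$
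Under completeness, $c_h(1)$ is the coverage parameter of FQE. If also $0\in\mathcal F_h$, then $c_h(\infty)$ is that of Q-MMR (Li and Jiang, 2026, Table 1).

We say that the *$k$-wise leverage* is at most $\kappa\ge1$ if $\|g\|_\infty^2\le\kappa\|g\|_{2,d_h^D}^2$ for all $h$ and all $g\in\mathcal G_h(k)$. Li and Jiang impose this inequality on the whole span, which forces its dimension to be at most $\kappa$.

**Weights and imbalance.** A weight is a sequence $w=(w_1,\dots,w_H)$ of functions $w_h(s_h,a_h)$. We set $w_0\equiv1$ and $\|w\|^2=\sum_{h=1}^H\mathbb E_D[w_h^2]$. Its *imbalance* on $g=(g_1,\dots,g_H)$ is the sum of the signed matching errors:
$$\Delta(w;g)=\sum_{h=1}^H\mathbb E_D\big[w_{h-1}\,g_h(s_h,\pi)-w_h\,g_h(s_h,a_h)\big].$$
This is linear in $g$ and affine in $w$.

**Population Q-MMR weights.** Take subspaces $\mathcal H_h$ on which $\|\cdot\|_{2,d_h^D}$ is a norm, with orthogonal projections $\Pi_h$. The Q-MMR weight $w_h$ is the element of $\mathcal H_h$ satisfying $\mathbb E_D[w_hv]=\mathbb E_D[w_{h-1}v(s_h,\pi)]$ for all $v\in\mathcal H_h$. Following Li and Jiang, we call the subspaces *$\rho$-stable*, for $\rho\ge1$, if
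$$\|(\Pi_tP^\pi)\cdots(\Pi_{h-1}P^\pi)v\|_\infty\le\rho\|v\|_\infty\quad\text{for all }t<h,\ v\in\mathcal H_h.$$

## 3 Algorithm and Analyses

We use two independent samples of $n$ trajectories each. Their averages are $\hat{\mathbb E}_1,\hat{\mathbb E}_2$ and their empirical imbalances are $\hat\Delta_1,\hat\Delta_2$. The version of $\|\cdot\|$ on the first sample is $\|\cdot\|_{[n]}$.

The algorithm takes a number $B\ge1$ and dictionaries $\mathcal U_h$, each containing at most $U\ge1$ functions with $\|u\|_\infty\le1$. It searches over
$$\mathcal W=\Big\{w:\ w_h=\sum_{u\in\mathcal U_h}\theta_{h,u}u,\ \ \sum_u|\theta_{h,u}|\le B\ \text{ for every }h\Big\}.$$
Section 4.2 builds the dictionaries from $\mathcal F$ alone, so no model of the density ratio is needed. For $\delta\in(0,1)$, put
$$\ell=\log\tfrac{12}{\delta},\qquad L=\ell+\log M,\qquad \Lambda=\log\tfrac{24HU^2M^2}{\delta},\qquad \eta=\sqrt{2\Lambda/n}.$$

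**Algorithm intuition.** Consider the doubly robust estimate
$$\hat J(w,f)=\hat{\mathbb E}_2\Big[f_1(s_1,\pi)+\sum_{h=1}^Hw_h\xi_h^f\Big],\qquad\text{for which}\qquad \hat J(w,f)-\hat J(w,f')=\hat\Delta_2(w;f-f').\tag{1}$$
The estimate $\hat J(w,Q)$ is unbiased for every fixed $w$. A weight that balances $f-f'$ therefore gives a good estimate whenever one of $f,f'$ is correct.

Doing this for every pair exposes us to the largest of $M$ noise terms. The noise is linear in the weight, however. If all the weights are near one anchor $z$, the noise of $z$ is paid once, and only the small remainders need a union bound. This suggests
$$\operatorname{cost}(w,z)=\sqrt\ell\,\|z\|_{[n]}+\sqrt L\,\|w-z\|_{[n]},\qquad \operatorname{score}(w,z;g)=|\hat\Delta_1(w;g)|+\tfrac{V}{\sqrt n}\operatorname{cost}(w,z).$$
Below, a pair $p=\{f,f'\}$ may have $f=f'$, and $g_p=f-f'$. The sign of $g_p$ plays no role.

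> **Algorithm 1 (Anchored MMR).**
>
> 1. *Screen.* Let $\hat{\mathcal F}$ contain each $f$ with $|\hat{\mathbb E}_1[u\,\xi_h^f]|\le2V\eta$ for all $h$ and $u\in\mathcal U_h$. If it is empty, output $0$.
> 2. *Anchor.* Choose $\bar w\in\arg\min_{z\in\mathcal W}\ \max_{p\subseteq\hat{\mathcal F}}\ \min_{w\in\mathcal W}\operatorname{score}(w,z;g_p)$.
> 3. *Balance.* For each pair $p\subseteq\hat{\mathcal F}$, let $(w^p,z^p)$ minimize $\operatorname{score}(w,z;g_p)$ over $w\in\mathcal W$ and $z\in\{0,\bar w\}$.
> 4. *Aggregate.* Output $\hat J(\pi)=\min_{f\in\hat{\mathcal F}}\max_{f'\in\hat{\mathcal F}}\hat J(w^{\{f,f'\}},f)$.

### 3.1 Finite-Sample Guarantee

Suppose $Q$ survives screening. Taking $f=Q$ in Step 4 bounds the output from above. Taking $f'=Q$ and using (1) bounds it from below. Hence
$$|\hat J(\pi)-J(\pi)|\le\max_{p\ni Q}\Big\{|\hat\Delta_2(w^p;g_p)|+|\hat J(w^p,Q)-J(\pi)|\Big\}.\tag{2}$$
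With $Z(v)=\hat{\mathbb E}_2[\sum_hv_h\xi_h^Q]$, the last term splits as
$$\hat J(w^p,Q)-J(\pi)=\big(\hat{\mathbb E}_2[Q_1(s_1,\pi)]-J(\pi)\big)+Z(z^p)+Z(w^p-z^p).\tag{3}$$
Only the third summand needs a union bound over candidates. Appendix B supplies the concentration details, which give the following result.

**Theorem 1.** If $n\ge512H^2B^4\Lambda^3$, then with probability at least $1-\delta$ we have $Q\in\hat{\mathcal F}$ and
$$|\hat J(\pi)-J(\pi)|\le\max_{p\subseteq\hat{\mathcal F},\ p\ni Q}\Big\{|\hat\Delta_2(w^p;g_p)|+\tfrac V{\sqrt n}\big(\operatorname{cost}(w^p,z^p)+2\sqrt\ell\big)\Big\}.$$

**Uncertainty quantification.** Maximizing over all pairs in $\hat{\mathcal F}$ makes this bound computable. The resulting confidence interval is valid without any coverage assumption, and the condition on $n$ involves only known quantities.

### 3.2 Comparison with Existing Methods

The next proposition establishes the two gaps described in the introduction.

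**Proposition 2.** Let $H=1$.

(i) For each even $m\ge4$, there is a family of realizable problems sharing a class of size $m+1$, with $c_1(\infty)=\infty$. For $k\le m/4$, it has $c_1(k)^2\le4k/\log m$ and $k$-wise leverage at most $4k$. Consider any estimator $\frac1n\sum_i\hat w^{(i)}r^{(i)}$ whose weights depend only on the states and actions. For every $n$, its root mean squared error is at least $V/(4\sqrt{\log m})$ on some member of the family.

(ii) For each $d$ and all large $n$, there is a realizable on-policy problem with $|\mathcal F|=2^d$, $c_1(\infty)=1$ and leverage $d$, on which FQE has bias at least $0.15\,V\sqrt{d/n}$.

Part (i) applies to Q-MMR with any regularization. On both examples, Corollary 6 below gives Algorithm 1 an error of $O(V\sqrt{\ell/n})$ after its burn-in. For (i), take $m$ large and $k=\lceil\log m\rceil$.

### 3.3 Computational Efficiency

Step 2 is jointly convex in the anchor and the pair weights. Steps 2 and 3 are second-order cone programs of size polynomial in $M,U,H,n$. Like other tournament methods, the algorithm enumerates candidates, so our contribution for large classes is statistical.

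## 4 Understanding $k$-wise Coverage

Theorem 1 is useful only if a good anchor exists. We now show that coverage of small subsets produces one, relate that condition to existing coverage parameters, and prove that it cannot be weakened.

**Definition 1 ($k$-wise coverage).** $C_k$ is the least $C\ge1$ such that, for every $S\subseteq\mathcal F$ with $|S|\le k$, some $w\in\mathcal W$ satisfies
$$\|w\|\le C\qquad\text{and}\qquad\Delta(w;f-Q)=0\ \text{ for all }f\in S.$$
If there is no such $C$, then $C_k=\infty$.

Different subsets may use unrelated weights. There need not be any weight that balances all of $\mathcal F$.

### 4.1 Existence of an Anchor and Data-independent Guarantee

We use the no-dimension Helly theorem of Adiprasito et al. (2020) in the following form. A short proof is in Appendix C.

**Lemma 3.** Let $\{\mathcal K_p\}$ be finitely many closed convex subsets of $\mathcal W$. Suppose that any $j$ or fewer of them share a point of norm at most $C$. Then some $z\in\mathcal W$ with $\|z\|\le C$ is within distance $C/\sqrt j$ of every $\mathcal K_p$.

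To transfer balance between the two samples, we also need the screened candidates to be close to each other.

**Assumption 2 (Identification).** For all $f\in\mathcal F$,
$$\|f-Q\|_\infty\le\lambda\max_{h,\ u\in\mathcal U_h}|\mathbb E_D[u\,e_h^f]|.$$

Both sides are homogeneous in $f-Q$, so this imposes no gap between candidates. The constant $\lambda$ enters only the burn-in.

**Theorem 4 (Random-design bound).** Under Assumptions 1 and 2, suppose
$$n\ge\max\{512H^2B^4\Lambda^3,\ (96HB\lambda\Lambda)^2\}.$$
Then with probability at least $1-\delta$,
$$|\hat J(\pi)-J(\pi)|\le7\,V\,\inf_{k\ge1}\ C_k\sqrt{\frac{\log(12/\delta)+k^{-1}\log|\mathcal F|}{n}} .$$

Given $\mathcal W$, the algorithm does not need to know $\lambda$, the constants $C_k$, or the best $k$. Choosing $k=\lceil\log|\mathcal F|\rceil$ removes the explicit dependence on the size of the class.

### 4.2 Implications with and without Bellman Completeness

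Fix $K\ge1$. For each subspace spanned by at most $K$ differences at level $h$, take a $\frac12$-net of its unit sphere in the sup norm, with at most $5^K$ points. The *default dictionary* $\mathcal U_h$ is the union of these nets. It has $U\le(5M^2)^K$, so $\Lambda=O(K\log M+\log(H/\delta))$.

For $S\subseteq\mathcal F$, let $w^S$ be the population Q-MMR weight for the subspaces $\operatorname{span}\{f_h-Q_h:f\in S\}$.

**Proposition 5.** Suppose the $K$-wise leverage is at most $\kappa$. Use the default dictionary with $B=2\sqrt\kappa\,C$, where $C\ge1$.

(i) *Without completeness.* Suppose $\|w^S\|\le C$ whenever $|S|\le K$, and the subspaces associated with each singleton $S$ are $\rho$-stable. Then $C_K\le C$, and Assumption 2 holds with $\lambda=H\rho\kappa$.

(ii) *With completeness.* Suppose $\sum_hc_h(K)^2\le C^2$. Then $C_K\le C$, and Assumption 2 holds with $\lambda=H\kappa$.

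**Corollary 6.** In either case of Proposition 5, with $\rho=1$ in case (ii), suppose
$$n\gtrsim H^2\kappa^2C^4\Lambda^3+H^4\rho^2\kappa^3C^2\Lambda^2 .$$
Then with probability at least $1-\delta$,
$$|\hat J(\pi)-J(\pi)|\le7\,V\,C\sqrt{\frac{\log(12/\delta)+K^{-1}\log|\mathcal F|}{n}}.$$

This is Theorem 4 with the values from Proposition 5 substituted. For $K=\lceil\log|\mathcal F|\rceil$, case (i) gives a dimension-free bound like Corollary 10 of Li and Jiang. It needs their coverage and leverage conditions only on subspaces of dimension at most $K$, and their stability condition only on lines. The dimension of the full span does not appear in the burn-in.

If their conditions do hold on the full span, we can add a net of that span to the dictionary and take $B$ large enough that their weight $w^\star$ lies in $\mathcal W$. Then $C_k\le\max\{1,\|w^\star\|\}$ for all $k$, so our leading term is no larger than theirs, up to a constant.

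### 4.3 A Matching Lower Bound

**Theorem 7.** Let $H\ge2$, $N\ge H^4$ and $\delta\le1/120$. Let $c(1)\le c(2)\le\cdots$ take values in $[3,\infty]$, with $c(1)<\infty$. Define
$$\Gamma=\inf_{k\ge1}\sqrt H\,c(k)\sqrt{\log(1/\delta)+k^{-1}H\log N}.$$
For every $n\ge\max\{\Gamma^2,\log(N/\delta)\}$, there is a family of MDPs sharing a class $\mathcal F$ and known behavior and target policies, with the following properties.

1. Every member satisfies realizability and Bellman completeness. Also $|\mathcal F_h|\le N$, so $\log|\mathcal F|\le H\log N$.
2. For all $h$ and $k$, we have $c_h(k)\le c(k)$, and the $k$-wise leverage is at most $\max\{c(k)^2,2k+2\}$.
3. On some member, any given estimator using $n$ trajectories has error at least $V\Gamma/(136\sqrt n)$ with probability greater than $\delta$.

Some $K\le\lceil H\log N\rceil$ attains the infimum in $\Gamma$ within a factor $\sqrt2$. Applying Corollary 6 with this $K$ and $C=\sqrt H\,c(K)$ gives error $O(V\Gamma/\sqrt n)$. After the burn-in, the bounds therefore agree up to an absolute constant in the horizon, class size, confidence, sample size and the entire coverage profile.

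In particular, take $c(j)=c$ for $j\le k$ and $c(j)=\infty$ otherwise. The factor $\sqrt{1+\log|\mathcal F|/k}$ is then unavoidable at constant confidence. **No estimator has a dimension-free guarantee in terms of the coverage parameter of FQE.**

## 5 Limitations and Future Work

Theorem 7 establishes worst-case optimality given a coverage profile, and particular classes may be easier. We treat finite classes and have not optimized the burn-in. The pairwise bounds in Table 1 have no burn-in, so they can be preferable for small samples. We also do not know whether Assumption 2 can be removed.

Our weights are optimized across all levels, but they come from a dictionary and use a separate sample. It remains open whether the same trade-off can be attained by top-down nonparametric weights, with a bound in terms of empirical $k$-wise coverage alone.

## References

- Adiprasito, Bárány, Mustafa and Terpai (2020). Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*.
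- Amortila, Huang, Krishnamurthy and Jiang (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- Athey, Imbens and Wager (2018). Approximate residual balancing. *JRSS B*.
- Cai and Low (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*.
- Duan, Jia and Wang (2020). Minimax-optimal off-policy evaluation with linear function approximation. *ICML*.
- Hirshberg and Wager (2021). Augmented minimax linear estimation. *Annals of Statistics*.
- Javanmard and Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR*.
- Juditsky and Nemirovski (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. *Information and Inference*.
- Kallus and Uehara (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*.
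- Li and Jiang (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
- Liu, Zhao, Agarwal, Liu, Huang, Amortila and Jiang (2025). Model selection for off-policy evaluation: New algorithms and experimental protocol. *NeurIPS*.
- Uehara, Huang and Jiang (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.
- van der Laan, Syrgkanis and Kallus (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.
- Xie and Jiang (2021). Batch value-function approximation with only realizability. *ICML*.

## A Other Related Works

**Dimension-free evaluation.** Duan et al. (2020) and Amortila et al. (2026) obtain dimension-free leading terms for linear classes, where differences and the span coincide. Doubly robust methods (Kallus and Uehara, 2020) obtain them by estimating a density ratio. Our estimate (1) is theirs, and $\Delta$ is the finite-horizon form of the weight-learning loss of Uehara et al. (2020). In Proposition 2(i), neither a density ratio nor a representer on the span exists.

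**Tournaments.** Xie and Jiang (2021) introduced pairwise comparison as a way to learn under realizability. Liu et al. (2025) obtained a root-$n$ version for OPE, and our screening step is a variant of their loss. Van der Laan et al. (2026) also build critics from the candidates, for both value functions and occupancy ratios. The anchor adds a coupling between the pairwise problems, which is what reduces the cost of the union bound.

**Linear functionals over nonconvex sets.** Cai and Low (2004) showed that a union of convex sets can cost a logarithmic factor and that linear estimators can be far from optimal there. Proposition 2(i) uses the classical convex-hull obstruction behind the latter fact, and Theorem 7 uses the standard second-moment method for mixtures. Min–max aggregation of pairwise estimates appears in Juditsky and Nemirovski (2020).

**Approximate balancing.** Correcting a pilot estimate with approximately balancing weights is the idea of Javanmard and Montanari (2014), Athey et al. (2018), and Hirshberg and Wager (2021). To our knowledge, the hierarchy $C_k$, its connection to Helly's theorem and the sharp $k^{-1}\log|\mathcal F|$ trade-off are new.

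## B Proofs for Section 3

### B.1 Proof of Theorem 1

**Uniform deviations.** By Hoeffding's inequality, the average of $n$ independent copies of a variable with $|X|\le b$ is within $b\eta$ of its mean, except with probability $2e^{-\Lambda}$. Apply this to:

- $u\xi_h^f$ and $uu'$ on the first sample, with $b=2V$ and $b=1$ respectively;
- $g_1(s_1,\pi)$ and $u\cdot(g_{h+1}(s_{h+1},\pi)-g_h(s_h,a_h))$ on both samples, with $b=\|g\|_\infty$ and $b=2\|g\|_\infty$ respectively.

Here $u,u'\in\mathcal U_h$, $f\in\mathcal F$ and $g\in\mathcal F-\mathcal F$. There are at most $6HU^2M^2$ averages, so all the bounds hold on an event $\mathcal E$ of probability at least $1-\delta/2$.

On $\mathcal E$, we have $Q\in\hat{\mathcal F}$ and
$$|\mathbb E_D[u\,e_h^f]|\le4V\eta\qquad\text{for all }f\in\hat{\mathcal F},\ u\in\mathcal U_h.\tag{4}$$
Expanding $w\in\mathcal W$ in the dictionary gives, for $i=1,2$,
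$$|\hat\Delta_i(w;g)-\Delta(w;g)|\le(1+2HB)\|g\|_\infty\eta\le3HB\|g\|_\infty\eta.\tag{5}$$
Similarly, every $v\in2\mathcal W=\mathcal W-\mathcal W$ satisfies $|\|v\|_{[n]}^2-\|v\|^2|\le4HB^2\eta$. By the condition on $n$,
$$\big|\|v\|_{[n]}-\|v\|\big|\le2B\sqrt{H\eta}\le\frac1{2\sqrt\Lambda}.\tag{6}$$

**Noise terms.** Condition on the first sample and fix $v\in2\mathcal W$. Along a trajectory, the variables $v_h\xi_h^Q$ are martingale differences. Since $r_h+Q_{h+1}(s_{h+1},\pi)\in[0,V]$, their sum has variance at most $V^2\|v\|^2/4$ and magnitude at most $2HBV$. Bernstein's inequality gives
$$|Z(v)|\le V\|v\|\sqrt{t/n}+2HBVt/n$$
except with probability $2e^{-t}$. For $t\le\Lambda$, on $\mathcal E$, the right side is at most $\frac V{\sqrt n}(\sqrt t\,\|v\|_{[n]}+1)$. This follows from (6) and $2HB\Lambda\le\sqrt n/2$.

Use $t=\ell$ for $v=\bar w$. Use $t=L$ for the at most $M$ vectors $w^p-z^p$ with $p\ni Q$. By Hoeffding's inequality, the first summand of (3) has magnitude at most $V\sqrt{\ell/(2n)}$, except with probability $2e^{-\ell}$. These failure probabilities total at most $4e^{-\ell}+2Me^{-L}=\delta/2$.

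Outside the failure events, (3) gives, for all $p\ni Q$,
$$|\hat J(w^p,Q)-J(\pi)|\le\tfrac V{\sqrt n}\big(\operatorname{cost}(w^p,z^p)+\sqrt{\ell/2}+2\big).$$
Since $\ell\ge\log12$, we have $\sqrt{\ell/2}+2\le2\sqrt\ell$. Substituting into (2) completes the proof. ∎

### B.2 Proof of Proposition 2

Rewards take values in $\{0,V\}$ in both examples.

**(i)** The state $x$ is uniform over the strings in $\{\pm1\}^m$ that sum to zero. The behavior policy takes action $0$ and the target takes action $1$. With $\gamma=1/\sqrt{\log m}$, let
$$f^0\equiv V/2,\qquad f^j(x,0)=V(1+x_j)/2,\qquad f^j(x,1)=V(1+\gamma)/2\qquad(1\le j\le m).$$
Each candidate is the mean reward of one member of the family.

Any $g\in\mathcal G_1(k)$ has the form $\frac2V\sum_{j\ge1}\theta_j(f^j-f^0)$ with at most $2k$ nonzero coefficients. Put $t=\sum_j\theta_j$. For $k\le m/4$,
$$\mathbb E_D[g^2]=\tfrac m{m-1}\big(\|\theta\|_2^2-t^2/m\big)\ge\|\theta\|_2^2/2\ge\|\theta\|_1^2/(4k).$$
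Also $\mathbb E_{d_1^\pi}[g]=\gamma t$ and $\|g\|_\infty\le\|\theta\|_1$. This proves the bounds on $c_1(k)$ and the leverage. The average of $f^j-f^0$ over $j\ge1$ vanishes on the data and has target mean $V\gamma/2$, so $c_1(\infty)=\infty$.

Now condition on the states and actions. The estimator's mean under $f^0$ equals the average of its means under $f^1,\dots,f^m$. The corresponding returns differ by $V\gamma/2$. By Jensen's inequality, the mean squared error under $f^0$ plus the average mean squared error under the others is at least $V^2\gamma^2/8$. This inequality survives averaging over the states. Some member therefore has mean squared error at least $V^2\gamma^2/16$.

**(ii)** Use one action, a uniform state in $\{1,\dots,d\}$ and mean reward $V/2$. With $\alpha=\sqrt{d/n}$, let
$$\mathcal F=\{V(1+\alpha\mathbf 1_A)/2:A\subseteq\{1,\dots,d\}\}.$$
The differences span all functions, so $c_1(\infty)=1$ and the leverage is $d$.

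Least squares includes a state in $A$ when its sample mean of $2r/V-1$ exceeds $\alpha/2$. As $n\to\infty$, the probability of this tends to $\Pr(\mathcal N(0,1)>1/2)>0.3$, ties have vanishing probability, and each state's frequency tends to $1/d$. The bias is therefore eventually at least $0.3\cdot V\alpha/2$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 3

Start with $z_0=0$, a point of least norm in $\mathcal W$. If $z_i$ is farther than $C/\sqrt j$ from some set $\mathcal K_{p_{i+1}}$, let $z_{i+1}$ be a point of least norm in $\mathcal K_{p_1}\cap\dots\cap\mathcal K_{p_{i+1}}$. For $i<j$, this intersection is compact and nonempty, and $\|z_{i+1}\|\le C$.

The point $z_{i+1}$ belongs to the convex set over which $z_i$ minimizes the norm. Hence $\langle z_i,z_{i+1}-z_i\rangle\ge0$, and
$$\|z_{i+1}\|^2\ge\|z_i\|^2+\|z_{i+1}-z_i\|^2>\|z_i\|^2+C^2/j.$$
If all of $z_0,\dots,z_{j-1}$ failed, we would have $\|z_j\|>C$, a contradiction. The argument also applies when $\|\cdot\|$ is only a seminorm. ∎

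### C.2 Proof of Theorem 4

Work on the event constructed in Appendix B.1.

**Step 1: transferring balance.** By (4) and Assumption 2, every pair $p\subseteq\hat{\mathcal F}$ has $\|g_p\|_\infty\le8\lambda V\eta$. By (5), for all $w\in\mathcal W$ and $i=1,2$,
$$|\hat\Delta_i(w;g_p)-\Delta(w;g_p)|\le\frac{48HB\lambda V\Lambda}{n}\le\frac V{2\sqrt n}.\tag{7}$$
Theorem 1 now yields
$$|\hat J(\pi)-J(\pi)|\le\max_{p\ni Q}\operatorname{score}(w^p,z^p;g_p)+\tfrac V{\sqrt n}(1+2\sqrt\ell).\tag{8}$$

**Step 2: bounding the score.** Fix $k$ with $C_k<\infty$. We claim that every pair $p\subseteq\hat{\mathcal F}$ containing $Q$ satisfies
$$\operatorname{score}(w^p,z^p;g_p)\le\tfrac V{\sqrt n}\Big(\tfrac32+C_k\sqrt\ell+C_k\sqrt{3L/k}\Big).\tag{9}$$

If $k=1$, Definition 1 provides $w\in\mathcal W$ with $\Delta(w;g_p)=0$ and $\|w\|\le C_1$. The choice $(w,0)$ is available in Step 3 of the algorithm, and (6) and (7) give (9).

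If $k\ge2$, let $j=\lfloor k/2\rfloor\ge k/3$. For each pair $p\subseteq\mathcal F$, define the closed convex set
$$\mathcal K_p=\{w\in\mathcal W:\Delta(w;g_p)=0\}.$$
Any $j$ pairs involve at most $k$ candidates. A weight that balances $f-Q$ and $f'-Q$ also balances $f-f'$. Thus any $j$ of these sets share a point of norm at most $C_k$.

Lemma 3 provides $z\in\mathcal W$ with $\|z\|\le C_k$ and, for every pair, a point $w\in\mathcal K_p$ with $\|w-z\|\le C_k\sqrt{3/k}$. By (6) and (7), the resulting score is at most the right side of (9) for every $p\subseteq\hat{\mathcal F}$. The minimizer $\bar w$ does at least as well, and it is available to every pair in Step 3. This proves (9).

**Step 3: collecting terms.** Combine (8) and (9), and use $C_k\ge1$, $\frac52\le1.6\sqrt\ell$ and $L/k\le\ell+k^{-1}\log M$. The error is at most
$$(4.6+\sqrt3)\,\frac{VC_k}{\sqrt n}\sqrt{\ell+k^{-1}\log M}.$$
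The constant is below $7$, and the event does not depend on $k$. ∎

### C.3 Proof of Proposition 5

Repeated approximation by a $\frac12$-net expresses any $v\in\mathcal G_h(K)$ as a combination of dictionary elements whose coefficients have $\ell_1$ norm at most $2\|v\|_\infty$. By the leverage bound,
$$w_h\in\mathcal G_h(K)\text{ for all }h\ \text{ and }\ \|w\|\le C\quad\Longrightarrow\quad w\in\mathcal W.\tag{10}$$
The dictionary also contains $u=v/\|v\|_\infty$ for every nonzero difference $v$, and this $u$ satisfies $\mathbb E_D[u^2]\ge1/\kappa$.

For a candidate $f$, write $g=f-Q$ and $b=\max_{h,u\in\mathcal U_h}|\mathbb E_D[u\,e_h^f]|$. The Bellman equation gives $e_h^f=P^\pi g_{h+1}-g_h$.

**(i)** For $f\in S$, each summand of $\Delta(w^S;g)$ vanishes by the definition of $w^S$. By (10), $w^S\in\mathcal W$, so $C_K\le C$.

Next let $\Pi_h$ project onto $\operatorname{span}\{g_h\}$. Then $g_h=\Pi_hP^\pi g_{h+1}-\Pi_he_h^f$. Unrolling gives
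$$g_t=-\sum_{h=t}^H(\Pi_tP^\pi)\cdots(\Pi_{h-1}P^\pi)\,\Pi_he_h^f .$$
If $g_h=0$, then $\Pi_he_h^f=0$. Otherwise, with $u=g_h/\|g_h\|_\infty$,
$$\|\Pi_he_h^f\|_\infty=|\mathbb E_D[u\,e_h^f]|/\mathbb E_D[u^2]\le\kappa b.$$
Stability now gives $\|g_t\|_\infty\le H\rho\kappa b$.

**(ii)** Under completeness, each $e_h^f$ is a difference. Telescoping under $\pi$ gives $\mathbb E[g_1(s_1,\pi)]=-\sum_h\mathbb E_{d_h^\pi}[e_h^f]$, and hence
$$\Delta(w;g)=\sum_h\big(\mathbb E_D[w_he_h^f]-\mathbb E_{d_h^\pi}[e_h^f]\big).$$
Given $|S|\le K$, let $w_h$ be the Riesz representer of $v\mapsto\mathbb E_{d_h^\pi}[v]$ on $\operatorname{span}\{e_h^f:f\in S\}\subseteq\mathcal G_h(K)$. Its norm is at most $c_h(K)$, and $w$ has zero imbalance for every $f\in S$. By (10), $C_K\le C$.

If $e_h^f\ne0$, testing against $u=e_h^f/\|e_h^f\|_\infty$ gives $b\ge\|e_h^f\|_\infty/\kappa$. Since $P^\pi$ does not increase the sup norm,
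$$\|g\|_\infty\le\sum_h\|e_h^f\|_\infty\le H\kappa b. \qquad ∎$$

### C.4 Proof of Theorem 7

Let $T=\lfloor H/2\rfloor\ge H/3$, $G=(H-T)R_{\max}\ge V/2$ and $m=\lfloor N/T\rfloor-1$. Since $N\ge16T^4$, we have $m\ge N/(2T)\ge T\sqrt N$. Define positive numbers $\alpha,\beta,\varepsilon$ by
$$\alpha^2=\frac{\log N}{2n},\qquad\beta^2=\frac{\log(1/\delta)}{2Tn},\qquad\varepsilon^2=\frac18\inf_kc(k)^2\Big(\beta^2+\frac{\alpha^2}{2k}\Big).$$
Substitution and the condition on $n$ give
$$\alpha+\beta\le1,\qquad \frac{\Gamma^2}{288n}\le T^2\varepsilon^2\le\frac{\Gamma^2}{16n}\le1.\tag{11}$$

**Step 1: the MDPs.** A state is $(y,x)$, where $y\in\{\pm1\}$ and $x=(x_0,\dots,x_m)$ is drawn uniformly from $\{\pm1\}^{m+1}$ afresh at every level. Initially $y=-1$. The reward is $R_{\max}$ if $h>T$ and $y=1$, and zero otherwise. Transitions from levels $h>T$ preserve $y$. The behavior policy always takes action $0$, and the target always takes action $1$.

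A member of the family is indexed by $(j_1,\dots,j_T)\in\{0,\dots,m\}^T$. At level $h\le T$, the next value of $y$ is $-1$ with probability $q_{j_h}(y,x,a)$, where
$$q_j(y,x,0)=\tfrac12\big(1-\mathbf 1\{j\ne0\}(\alpha x_j+\beta x_0)\big),\qquad q_j(y,x,1)=\mathbf 1\{y=-1\}\big(1-\varepsilon\mathbf 1\{j\ne0\}\big).$$

**Step 2: the class.** Let $\mathcal F=\prod_h\mathcal F_h$. For $h>T$, let $\mathcal F_h$ contain only $(H-h+1)R_{\max}\mathbf 1\{y=1\}$, which is $Q_h$ in every member. For $h\le T$, let
$$\mathcal F_h=\big\{G\big(1-(1-\varepsilon)^iq_j\big):0\le i\le T-h,\ 0\le j\le m\big\}.$$
Then $|\mathcal F_h|\le T(m+1)\le N$.

For $h\le T$, each function in $\mathcal F_{h+1}$, evaluated at action $1$, equals $G(1-(1-\varepsilon)^i\mathbf 1\{y=-1\})$ for some $i\le T-h$. Its Bellman backup is $G(1-(1-\varepsilon)^iq_{j_h})\in\mathcal F_h$. Completeness holds at the later levels by construction, and realizability follows by backward induction.

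**Step 3: coverage and leverage.** All differences vanish for $h>T$. For $h\le T$, any $g\in\mathcal G_h(k)$ equals $\sum_j\theta_jq_j$ with at most $2k$ nonzero coefficients. Put $s=\sum_{j\ge0}\theta_j$ and $t=\sum_{j\ge1}\theta_j$. Then
$$4\,\mathbb E_D[g^2]=s^2+\beta^2t^2+\alpha^2\sum_{j\ge1}\theta_j^2\ge s^2+\Big(\beta^2+\frac{\alpha^2}{2k}\Big)t^2 .$$
At action $1$, Cauchy–Schwarz gives
$$g^2\le(s-\varepsilon t)^2\le4\Big(1+\frac{\varepsilon^2}{\beta^2+\alpha^2/(2k)}\Big)\mathbb E_D[g^2].$$
The coefficient is at most $4+c(k)^2/2\le c(k)^2$, so $c_h(k)\le c(k)$.

At action $0$, $g$ is a combination of at most $2k+2$ orthonormal functions with values $\pm1$. Thus $g^2\le(2k+2)\mathbb E_D[g^2]$ there. This proves property 2.

**Step 4: testing.** Let $\mathbb P_0$ be the law of the data when all $j_h=0$. Let $\mathbb P_1$ be the mixture in which the $j_h$ are independent and uniform on $\{1,\dots,m\}$. The return is $0$ in the first case. In every component of the mixture it is
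$$J_1=G\big(1-(1-\varepsilon)^T\big)\ge GT\varepsilon/2\ge VT\varepsilon/4 .$$

The only informative observations are the pairs $(x,y')$ of a context at level $h\le T$ and the next value of $y$. Under action $0$, these are independent across levels and trajectories in each member. For $j\ge1$, one pair has likelihood ratio $1+y'(\alpha x_j+\beta x_0)$ against $j=0$. Under the null, the product of the ratios for $j$ and $j'$ has mean $1+\beta^2+\alpha^2\mathbf 1\{j=j'\}$. Therefore
$$\mathbb E_0\Big[\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2\Big]=\Big[\big(1-\tfrac1m\big)(1+\beta^2)^n+\tfrac1m(1+\beta^2+\alpha^2)^n\Big]^T\le e^{Tn\beta^2}\Big(1+\frac{\sqrt N}{m}\Big)^T\le\frac e{\sqrt\delta}.$$

By Jensen's inequality, $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\log(e/\sqrt\delta)$. The Bretagnolle–Huber inequality states that $\mathbb P_0(A)+\mathbb P_1(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_1\|\mathbb P_0)}$ for every event $A$. Take $A=\{\hat J\ge J_1/2\}$. One of the two probabilities is then at least $\sqrt\delta/(4e)$, which exceeds $\delta$ because $\delta\le1/120$.

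Hence, on some member of the family, the error is at least $J_1/2$ with probability greater than $\delta$. By (11),
$$J_1/2\ge VT\varepsilon/8\ge V\Gamma/(136\sqrt n). \qquad ∎$$
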